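# Counting Cycles in Proofs of Acceleration

Claude

*Autonomous unpublished manuscript*

## Abstract

A convergence proof for a first-order method compares pairs of points through interpolation inequalities. It therefore defines a graph on the iterates and the minimizer. Recent work searches for proofs in which this graph is sparse. We ask how fast a rate a sparse proof can certify when the method itself may be designed to suit the proof.

For smooth convex minimization by fixed-step methods with $N$ steps, the best rate certified by a graph with $c<N$ independent cycles is $\Theta(1/(N(c+1)))$. Trees certify asymptotically $1/(4N)$ and nothing better, and the optimal order $1/N^2$ requires $\Omega(N)$ cycles. We also determine, for every $m$, the exact best rate that $m$ interpolation inequalities can certify. Finally, the hypotheses of an $m$-inequality proof can be satisfied with about $m/2$ oracle calls, even for adaptive methods. This turns oracle lower bounds into lower bounds on proof length.

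## 1 Introduction

Performance estimation represents a convergence proof as a weighted sum of interpolation inequalities and squares [4, 5, 13]. Berg Thomsen, Upadhyaya, Goujaud, Dieuleveut and Taylor [1] measure the complexity of such a proof by its active inequalities. They give procedures that reduce this complexity for a given method and a given rate.

Their measure raises a question in the opposite direction. Suppose that the complexity of the proof is fixed and the method is free. What is the best rate that can then be proved?

Oracle lower bounds do not answer this, because they allow the analysis to compare every pair of points. We show that, up to a constant factor, the answer depends only on the number of steps and the number of independent cycles among the comparisons.

**Contributions.**

**(i)** With $N$ steps and cycle rank $c<N$, the best certifiable rate has order $1/(N(c+1))$. For $c=0$ we obtain the asymptotically sharp constant (Theorem 1).

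**(ii)** The order is attained by explicit methods that range from the Halpern iteration to full acceleration. One variant asymptotically beats the optimized gradient method (OGM) when both proofs compare the same number of pairs of points (Remark 1).

**(iii)** We compute the best rate certified by $m$ inequalities, for every $m$. The pattern conjectured in [1] for the fast gradient method turns out to be the unique best pattern of its size (Theorem 2).

**(iv)** We give a simulation theorem for adaptive methods. It yields the exact best distance guarantee from $m$ inequalities in the strongly convex case (Theorem 3 and Corollary 1).

**Related work and scope.** OGM [7] is optimal for a given number of oracle calls [2], as is the information-theoretic exact method (ITEM) under strong convexity [3, 12]. In the smooth convex case, oracle bounds give $\Omega(1/N^2)$ whatever $c$ is. Counting the points that $m$ inequalities can connect gives about $1/m^2$, whereas the true value is asymptotic to $4/m^2$.

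The closest technical work is by Grimmer, Jo and Park [6]. They factor the multiplier matrix into triangular factors, eliminate the method, and prove that OGM is the unique optimal fixed-step method. Lemma 1 below is a form of their Lemma 3.3. The scalar recursion and equality analysis in Theorem 2 follow their Lemmas 3.1 and 3.4. They place no budget on the support of the multipliers, which is our subject.

Yoon and Grimmer [14] show that extremal optimal fixed-point methods have tree-shaped proofs. Theorem 1 shows that accelerated minimization of function values has no such proofs. The underlying intuition, that cycles distinguish gradients from monotone operators, goes back to Rockafellar [11]. Our upper bound combines Halpern-type blocks [9] with an outer acceleration, in the spirit of Catalyst [10].

Theorems 1 and 2 concern fixed-step methods and certificates sampled at the iterates and the minimizer. Residual squares are not counted.

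**Organization.** Section 2 defines proof graphs and the elimination procedure. Section 3 treats cycles, and Section 4 treats the number of inequalities. Appendix A proves the elimination lemma. Appendix B proves the flow inequality behind the main lower bound.

**Notation.** The labels are $S=\{\star,0,\dots,N\}$. We write $S_k=\{\star,0,\dots,k\}$ and $S_{-1}=\{\star\}$. The class of $L$-smooth, $\mu$-strongly convex functions is $\mathcal F_{\mu,L}$. Except in Section 4.2, we take $\mu=0$ and normalize $L=1$. A *circulation* is a nonnegative matrix whose $i$th row and $i$th column have the same sum for every $i$. Its positive entries are its *arcs*. We set $0/0=0$.

## 2 Proof graphs

### 2.1 Certificates and their complexity

A fixed-step method has the form $x_k=x_0-\sum_{j<k}h_{kj}g_j$ for $1\le k\le N$. With $g_\star=0$, the interpolation hypotheses [13] are

$$
H_{ij}\triangleq f_i-f_j-\langle g_j,x_i-x_j\rangle-\tfrac12\|g_i-g_j\|^2\ \ge 0 .
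$$

A *certificate of rate* $\rho>0$ consists of multipliers $\lambda_{ij}\ge0$, for $i\ne j$, such that

$$
\rho\|x_0-x_\star\|^2-(f_N-f_\star)=\sum_{i\neq j}\lambda_{ij}H_{ij}+\text{a sum of squares}. \tag{Proof}
$$

This is an identity in the free variables $x_0,x_\star,g_0,\dots,g_N$ and $(f_i)_{i\in S}$.

Following [1], the *hypothesis complexity* of the certificate is the number of positive multipliers. Its *proof graph* is the simple undirected graph on $S$ with an edge $\{i,j\}$ whenever $\lambda_{ij}+\lambda_{ji}>0$. The *cycle rank* of a graph is the least number of edges whose removal leaves a forest.

An edge accounts for every intermediate lemma built from $H_{ij}$, $H_{ji}$ and squares. Convexity, cocoercivity, the descent lemma and interpolation inequalities with weakened curvatures are all of this kind. Rewriting a proof with such lemmas therefore cannot evade a lower bound on its graph.

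### 2.2 Eliminating iterates

Let $w$ be obtained from $\lambda$ by adding $1$ to the entry $(N,\star)$, with zero diagonal. The function values cancel in (Proof) exactly when $w$ is a circulation.

We eliminate the labels of a circulation from last to first. Put $w^N=w$, and for $k=N,\dots,0$ define

$$
d_k\triangleq\sum_{i\in S_{k-1}}w^k_{ik}=\sum_{j\in S_{k-1}}w^k_{kj},
\qquad
w^{k-1}_{ij}\triangleq w^k_{ij}+\frac{w^k_{ik}w^k_{kj}}{d_k}\quad(i,j\in S_{k-1}). \tag{1}
$$

Each step preserves the remaining row and column sums, diagonal entries included. Also, $w^k_{ij}>0$ exactly when $w$ has a directed path from $i$ to $j$ with no interior vertex in $S_k$. Define

$$
\beta_k\triangleq w^k_{\star k},\qquad \gamma_k\triangleq w^k_{k\star},\qquad \alpha_k\triangleq\frac{\beta_k\gamma_k}{d_k},\qquad A_k\triangleq\sum_{i=0}^k w^k_{i\star}.
$$

Then $A\triangleq A_N$ is the total flow through $\star$. Since $A_k=A-w^k_{\star\star}$, we have

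$$
A_k=\alpha_0+\dots+\alpha_k,\qquad \beta_k\le d_k,\qquad \gamma_k\le\min\{d_k,A_k\}. \tag{2}
$$

For a certificate, $A\ge\gamma_N\ge1$.

**Lemma 1 (Elimination; cf. [6, Lemma 3.3]).** *Every certificate of rate $\rho$ satisfies*

$$
\beta_k^2\le4\rho\, d_k\quad(k<N),\qquad \beta_N^2\le4\rho\,(d_N-\tfrac12). \tag{3}
$$

*Conversely, let $w$ be a circulation with zero diagonal, $w_{N\star}\ge1$, and $w_{Nj}=0$ for $0\le j<N$. If (3) holds, then $w$ comes from a certificate of rate $\rho$ for some fixed-step method.*

Appendix A gives a direct proof and the method.

## 3 Rates certified by few cycles

Let $\rho(N,c)$ be the infimum of the rates of certificates whose proof graph has cycle rank at most $c$, taken over all fixed-step methods with $N$ steps.

**Theorem 1 (Cycles and acceleration).** *For all integers $0\le c<N$,*

$$
\frac{2^{-18}}{N(c+1)}\le\rho(N,c)\le\frac{2}{N(c+1)} .
$$

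*Moreover, $\dfrac1{4N+4}\le\rho(N,0)\le\dfrac1{4N}$.*

Thus, for $1<p\le2$, a rate $O(N^{-p})$ needs $\Omega(N^{p-1})$ independent cycles, and that many suffice for a suitable method. The constant $2^{-18}$ has not been optimized.

### 3.1 Methods attaining the bound

Fix $n,q\ge1$ with $nq\le N$, and divide $0,\dots,nq-1$ into $q$ consecutive blocks of length $n$. Choose positive numbers $b_k$ that increase strictly within each block. We use three derived quantities.

- Set $b_k^-=0$ at the first label of a block, and $b_k^-=b_{k-1}$ otherwise.
- Let $J_k$ be the sum of the last $b$-values of all blocks that end before $k$.
- Set $R_k=b_k^-(b_k+J_k)/(b_k-b_k^-)$.

For $k\ge nq$, put $b_k=b_k^-=R_k=0$. Define

$$
w_{k-1,k}=R_k+J_k,\qquad w_{k,k-1}=R_k\quad(1\le k\le N),\qquad w_{N\star}=J_N,
$$

and put $w_{\star k}=b_k$ at the last label of each block. The net flow from $k-1$ to $k$ is $J_k$, so $w$ is a circulation.

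We claim that $\beta_k=b_k$, and argue by downward induction. When $k$ is eliminated, its only possible neighbors are $k-1$ and $\star$, and the weights between $k-1$ and $k$ are unchanged. For $k<nq$, the induction hypothesis gives

$$
d_k=b_k+R_k+J_k=\frac{b_k(b_k+J_k)}{b_k-b_k^-}.
$$

Eliminating $k$ therefore adds $b_kR_k/d_k=b_k^-$ to the entry $(\star,k-1)$. For $k\ge nq$ it adds nothing. This proves the claim, and hence

$$
\frac{\beta_k^2}{d_k}=\frac{b_k(b_k-b_k^-)}{b_k+J_k}. \tag{4}
$$

Let $M$ be an upper bound on (4). Applied to $w/J_N$, Lemma 1 gives a certificate of rate $M/(4J_N)$ with $\lambda_{N\star}=0$. Its proof graph is the path $0,\dots,N$ together with $q$ edges to $\star$. It has $N+q$ edges and cycle rank $q-1$. With $z_0=x_0$, the method of Appendix A is

$$
z_{k+1}=z_k-\frac2M\,(b_kg_k-b_k^-g_{k-1}),\qquad
x_k=\frac{b_kz_k+J_k(x_{k-1}-g_{k-1})+R_kx_{k-1}}{b_k+J_k+R_k}.
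$$

*Proof of the upper bounds in Theorem 1.* At the $i$th label of the $t$th block, take $b_k=it$. Then $J_k=nt(t-1)/2$, and (4) equals

$$
\frac{t}{1+n(t-1)/(2i)}\le\frac{2t}{t+1}\le\frac{2q}{q+1}.
$$

Since $J_N=nq(q+1)/2$, the rate is $1/(n(q+1)^2)$. Take $q=c+1$ and $n=\lfloor N/q\rfloor\ge N/(2q)$. This gives the general upper bound, and gives $1/(4N)$ when $c=0$. ∎

For $q=1$, this is the Halpern iteration for $x\mapsto x-2\nabla f(x)$, followed by one gradient step. For $q=N$, the rate is $1/(N+1)^2$.

**Remark 1 (Counting pairs of points).** Let $\varphi$ be the golden ratio. Take $n=2$ and $N=2q$, with values $t$ and $\varphi t$ in block $t$. Because $\varphi(\varphi-1)=1$, both values of (4) in that block are at most

$$
\frac{t}{1+\varphi(t-1)/2}\le\frac2\varphi .
$$

Here $J_N=\varphi q(q+1)/2$, and the graph has $P=3q$ edges. The certified rate is

$$
\frac{9}{\varphi^2P(P+3)}<\frac{3.44}{P^2}.
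$$

The OGM proof with $P$ edges certifies $(4+o(1))/P^2$. So OGM is not optimal when the length of a proof is its number of two-point lemmas.

### 3.2 The lower bound

For a circulation $w$ with zero diagonal, put $U\triangleq\sum_k\beta_k^2/d_k$. The lower bound rests on the following statement about flows, proved in Appendix B.

**Proposition 1 (Flow inequality).**

1. *If the undirected graph underlying $w$ has cycle rank at most $\kappa$, where $\kappa\ge1$, then $A\le27200\,\kappa\,U$.*
2. *If $w$ comes from a certificate whose proof graph is a forest, then $U\ge1$.*

For a symmetric circulation, $\beta_k=\gamma_k$ and so $A=U$. The proposition bounds how much an asymmetric flow around $\kappa$ cycles can increase the ratio $A/U$.

*Proof of the lower bounds in Theorem 1.* Lemma 1 gives $U\le4\rho(N+1)$. For forests, part 2 finishes the proof. In general, the graph of $w$ has at most one more edge than the proof graph, so we may take $\kappa=c+1$. Then

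$$
1\le A\le27200\,(c+1)\cdot8\rho N\le2^{18}N(c+1)\rho .\qquad∎
$$

## 4 Rates certified by few hypotheses

Call a label $k$ *essential* if $\beta_k\gamma_k>0$.

**Lemma 2 (Counting essential labels).** *Let $w$ be a circulation with zero diagonal and at most $m'$ arcs. Suppose the component of $\star$ contains $n$ other labels. Then at most $\min\{n,m'-n\}\le m'/2$ labels are essential.*

*Proof.* Essential labels lie in the component of $\star$, so there are at most $n$ of them.

For each essential $k$, choose a closed directed walk through $\star$ and $k$ that avoids $0,\dots,k-1$. Its vector of arc counts satisfies flow conservation. These vectors are linearly independent: in any nonempty subfamily, only the vector with the smallest $k$ uses an arc at that $k$.

On a connected digraph with $n+1$ vertices, the conservation equations have rank $n$. Their solution space therefore has dimension at most $m'-n$. ∎

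### 4.1 Fixed-step methods

Put $\theta_0=0$, and define $\theta_{k+1}\ge1$ and $\tilde\theta_k\ge1$ by

$$
\theta_{k+1}^2-\theta_{k+1}=\theta_k^2,\qquad \tilde\theta_k^2-\tilde\theta_k=2\theta_k^2 .
$$

Set

$$
\rho_{2k}\triangleq\frac1{4\theta_k^2}\quad(k\ge1),\qquad \rho_{2k+1}\triangleq\frac1{2\tilde\theta_k^2}\quad(k\ge0).
$$

These are the two OGM bounds of Kim and Fessler [7, 8], with shifted indices, and $\rho_m\sim4/m^2$. The sequence decreases strictly, because $2\tilde\theta_k^2=4\theta_k^2+2\tilde\theta_k$ and $4\theta_{k+1}^2=4\theta_k^2+4\theta_{k+1}$, while $\tilde\theta_k<2\theta_{k+1}$.

**Theorem 2 (Best rate from $m$ hypotheses).** *Over all horizons and all fixed-step methods, the least rate of a certificate with at most $m\ge1$ hypotheses is $\rho_m$.*

*Moreover, if a method with $N$ steps has a certificate of rate $\rho_{2N}$ with at most $2N$ hypotheses, then these hypotheses are exactly*

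$$
\{H_{\star k},\ H_{k,k+1}:\ 0\le k<N\}. \tag{5}
$$

*Proof.* *Lower bound.* For $k<N$, (2) and (3) give

$$
\alpha_k\le\frac{2\sqrt\rho\,\gamma_k}{\sqrt{d_k}}\le2\sqrt{\rho\gamma_k}\le2\sqrt{\rho A_k}. \tag{6}
$$

Hence $s_k=\sqrt{A_k/(4\rho)}$ satisfies $s_k^2-s_k\le s_{k-1}^2$, with $s_{-1}=0$. Also, $s_k=s_{k-1}$ unless $k$ is essential. If $e$ labels below $N$ are essential, it follows that $A_{N-1}\le4\rho\theta_e^2$.

The component of $\star$ contains these $e$ labels and $N$. Lemma 2 therefore applies with $m'=m+1$ and $n\ge e+1$.

If $\beta_N=0$, it gives $2e\le m$. In this case $1\le A=A_{N-1}\le4\rho\theta_e^2$, so $\rho\ge\rho_{2e}\ge\rho_m$.

If $\beta_N>0$, then $N$ is essential too, and the lemma gives $2e+1\le m$. By (3),

$$
(\beta_N/d_N)^2\le4\rho\,(d_N-\tfrac12)/d_N^2\le2\rho .
$$

Therefore

$$
4\rho\theta_e^2\ge A-\alpha_N\ge\gamma_N(1-\beta_N/d_N)\ge1-\sqrt{2\rho}.
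$$

This says that $(2\rho)^{-1/2}\le\tilde\theta_e$, so $\rho\ge\rho_{2e+1}\ge\rho_m$.

*Attainment.* Let $N=\lfloor m/2\rfloor$. Put $w_{N\star}=1$, and for $k<N$ put

$$
w_{\star k}=4\rho_m\theta_{k+1},\qquad w_{k,k+1}=4\rho_m\theta_{k+1}^2 .
$$

If $m$ is odd, add $w_{\star N}=1/\tilde\theta_N$. This is a circulation with $\beta_k=w_{\star k}$, $d_N=1$, and $d_k=w_{k,k+1}$ for $k<N$. It satisfies (3) with $\rho=\rho_m$, and it uses $m$ hypotheses.

*Uniqueness.* Equality forces $\beta_N=0$, $e=N$, $A=\gamma_N=1$, and equality throughout (6). Thus $\gamma_k=d_k$ for $k<N$, and $\gamma_k=A_k>0$ for $k\le N$. Fix $k<N$.

Take a path from $k$ to $\star$ through larger labels, with first arc $(k,j)$. If $j=\star$, then $w^{k+1}_{k\star}>0$. The same holds if $j>k+1$, because $\gamma_j>0$. Either case contradicts $\gamma_{k+1}=A_{k+1}$. So $(k,k+1)$ is an arc.

Next take a path from $\star$ to $k$ through larger labels. If it has interior labels, let $j$ be the smallest. Then $\beta_j>0$, so $j<N$. But $w^j_{jk}>0$, which contradicts $\gamma_j=d_j$. So $(\star,k)$ is an arc. These arcs exhaust the budget of $2N$ hypotheses. ∎

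The set (5) is the pattern $\mathcal S_{2N}$ that [1] conjectures for the fast gradient method on numerical evidence. Theorem 2 optimizes over methods. It does not determine the least hypothesis complexity of the fast gradient method itself.

### 4.2 Adaptive methods

Now let $0\le\mu<L$, and allow each query $x_k$ to depend arbitrarily on the earlier answers. An answer $(f_k,g_k)$ defines two quadratics in $\mathcal F_{\mu,L}$:

$$
\underline f_k(x)=f_k+\langle g_k,x-x_k\rangle+\tfrac\mu2\|x-x_k\|^2,\qquad
\overline f_k(x)=f_k+\langle g_k,x-x_k\rangle+\tfrac L2\|x-x_k\|^2 .
$$

The interpolation expression for this class is

$$
H^{\mu,L}_{ij}=f_i-f_j-\langle g_j,x_i-x_j\rangle-\frac\mu2\|x_i-x_j\|^2-\frac{\|g_i-g_j-\mu(x_i-x_j)\|^2}{2(L-\mu)} .
$$

Completing the square shows that it equals $\min_x(\overline f_i-\underline f_j)(x)$.

**Theorem 3 (Simulation).** *Let $w$ be a circulation with zero diagonal and $m$ arcs. There is a deterministic online rule for answering the queries $x_0,\dots,x_N$ with the following property. For every $f\in\mathcal F_{\mu,L}$ with minimizer $x_\star$, the rule calls the oracle of $f$ at most $m/2$ times, and its answers satisfy $H^{\mu,L}_{ij}\ge0$ on every arc of $w$. Here $\star$ carries the true data $x_\star$, $f(x_\star)$ and $g_\star=0$.*

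*Proof.* Consider the map

$$
\phi\longmapsto\tfrac\mu2\|\cdot\|^2+\min_y\Big\{\phi(y)+\tfrac{L-\mu}2\|\cdot-y\|^2\Big\}.
$$

The conjugate of its second term is $\phi^*+\|\cdot\|^2/(2(L-\mu))$. It is therefore an order isomorphism from the closed proper convex functions onto $\mathcal F_{\mu,L}$. Consequently, a nonempty finite family that has an upper bound in $\mathcal F_{\mu,L}$ has a least upper bound there. The same holds for lower bounds.

Set $\overline f_\star=\underline f_\star=f$. After answering query $k$, we maintain the invariant

$$
\overline f_i\ge\underline f_j\quad\text{whenever }w^k_{ij}>0 .
$$

It is trivial for $k=-1$. At query $k$, let $I$ and $O$ be the sets of in-neighbors and out-neighbors of $k$ in $S_{k-1}$, with respect to $w^k$. By (1) and the invariant, $\overline f_i\ge\underline f_j$ for all $(i,j)\in I\times O$.

If $d_k=0$, both sets are empty, and we choose any $\psi\in\mathcal F_{\mu,L}$. Otherwise both are nonempty, and we choose $\psi$ as follows.

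- If $\star\in I\cap O$, take $\psi=f$.
- If $\star\notin I$, take the greatest lower bound of $\{\overline f_i:i\in I\}$.
- If $\star\in I\setminus O$, take the least upper bound of $\{\underline f_j:j\in O\}$.

In every case, $\underline f_j\le\psi\le\overline f_i$ for $i\in I$ and $j\in O$. Answer with $(\psi(x_k),\nabla\psi(x_k))$. Then $\underline f_k\le\psi\le\overline f_k$, which gives the invariant on arcs at $k$. It persists on the other arcs because $w^k_{ij}\le w^{k-1}_{ij}$.

Only the first choice needs the oracle, and it occurs exactly at essential labels. Lemma 2 bounds their number by $m/2$. Finally, $f$ lies between its two quadratics at $x_\star$, so the invariant for $k=N$ implies all the required inequalities. ∎

We apply this to distance guarantees. Let $\chi=\mu/L>0$, set $T_0=0$, and define

$$
T_{n+1}=\frac{(1+\chi)T_n+2+2\sqrt{(1+T_n)(1+\chi T_n)}}{(1-\chi)^2}.
$$

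In dimension at least $2n+1$, consider deterministic methods that make $n$ oracle calls and return $\hat x$. Their least worst-case ratio $\|\hat x-x_\star\|^2/\|x_0-x_\star\|^2$ is $1/(1+\chi T_n)$, and ITEM attains it [3, Corollary 4; 12, Theorem 3 and Section 2.3].

The multipliers in a certificate of such a bound form a circulation, since the function values must cancel. The support assumption below is therefore automatic for certificates.

**Corollary 1 (Best distance guarantee).** *Consider any deterministic method, defined for arbitrary oracle answers. Suppose that at most $m$ interpolation inequalities, forming the support of a circulation, imply $\|\hat x-x_\star\|^2\le\rho\|x_0-x_\star\|^2$ in every dimension. Then*

$$
\rho\ge\frac1{1+\chi T_{\lfloor m/2\rfloor}},
$$

*and this value is attained.*

*Proof.* Run the method on the answers supplied by Theorem 3. The result is a method with at most $\lfloor m/2\rfloor$ oracle calls and the same guarantee, so the cited lower bound applies.

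For $n\ge1$, the proof of ITEM in [12, Section 2.1] uses $2n$ arcs: $(\star,k)$ for $k<n$, $(k-1,k)$ for $0<k<n$, and $(n-1,\star)$. For $n=0$, return $x_0$. ∎

## 5 Conclusion

A proof with $c$ independent cycles can improve on the $1/N$ rate by a factor of order $c+1$, and by no more. When one-sided inequalities are counted, each useful gradient costs two of them, and the proofs of OGM and ITEM are as short as their rates allow. When pairs of points are counted, OGM can be improved.

We do not know the sharp constant in Theorem 1 for $c\ge1$, or whether the constant $9/\varphi^2$ in Remark 1 is optimal. It is also open whether the cycle bound holds when the multipliers may depend on the oracle answers.

## Appendix A. Proof of the elimination lemma

Since $f_N-f_\star=H_{N\star}+\frac12\|g_N\|^2$, (Proof) is equivalent to

$$
\sum_{i,j}w_{ij}H_{ij}+\tfrac12\|g_N\|^2\le\rho\|x_0-x_\star\|^2\quad\text{for all values of the free variables}. \tag{7}
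$$

Put $p_i=x_i-g_i$. Direct expansion gives $H_{ii}=0$ and

$$
H_{ik}+H_{kj}-H_{ij}=\langle g_k-g_j,\,p_k-p_i\rangle .
$$

Multiply this by $w^k_{ik}w^k_{kj}/d_k$, sum over $i,j\in S_{k-1}$, and then sum over $k$. By (1), the left side telescopes, and we obtain

$$
\sum_{i,j}w_{ij}H_{ij}=\sum_{k=0}^Nd_k\langle\hat g_k,\hat p_k\rangle, \tag{8}
$$

where

$$
\hat g_k=g_k-\sum_{j\in S_{k-1}}\frac{w^k_{kj}}{d_k}\,g_j,\qquad
\hat p_k=p_k-\sum_{i\in S_{k-1}}\frac{w^k_{ik}}{d_k}\,p_i .
$$

**Necessity.** Fix $k$ with $d_k>0$; otherwise $k<N$ and (3) is trivial. In dimension one, take $x_\star=0$, $x_0=1$, $g_0=\dots=g_{k-1}=0$ and $g_k=t$. Then $\hat g_j=0$ for $j<k$, while $\hat g_k=t$ and $\hat p_k=\beta_k/d_k-t$.

For $j>k$, choose $g_j$ successively so that $\hat p_j=0$. This is possible because $x_j$ depends only on earlier gradients. Now (7) and (8) give

$$
\beta_kt-d_kt^2+\tfrac12g_N^2\le\rho .
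$$

Drop the last term if $k<N$, and use $g_N=t$ if $k=N$. Maximizing over $t$ gives (3).

**Sufficiency.** Put $z_0=x_0$ and define

$$
x_k=\frac1{d_k}\Big(\beta_kz_k+\sum_{i=0}^{k-1}\big(w^k_{ik}p_i+w^k_{ki}g_i\big)\Big),\qquad
z_{k+1}=z_k-\frac{\beta_k}{2\rho}\,\hat g_k ,
$$

with $x_k=x_0$ if $d_k=0$. The coefficients of $z_k$ and the $p_i$ sum to one, so this is a fixed-step method. It satisfies $d_k(\hat p_k+\hat g_k)=\beta_k(z_k-x_\star)$. Hence

$$
d_k\langle\hat g_k,\hat p_k\rangle=\rho\|z_k-x_\star\|^2-\rho\|z_{k+1}-x_\star\|^2-\Big(d_k-\frac{\beta_k^2}{4\rho}\Big)\|\hat g_k\|^2 .
$$

The assumption on the arcs leaving $N$ gives $\hat g_N=g_N$. Summing over $k$ and using (3) proves (7). ∎

## Appendix B. Proof of the flow inequality

We interpret the elimination through random walks, cut the graph into trees at $O(\kappa)$ vertices, and then bound $A=\sum_k\alpha_k$.

### B.1 Walks

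Labels outside the component of $\star$ have $\beta_k=0$ and do not affect the others. We discard them and renumber the rest in order. We may assume $A>0$. Every $d_k$ is then positive.

Put $W_i=\sum_jw_{ij}$. The *forward chain* moves from $i$ to $j$ with probability $w_{ij}/W_i$. The *backward chain* moves from $j$ to $i$ with probability $w_{ij}/W_j$. Both are irreducible. The *weight* of a walk $(i_0,\dots,i_\ell)$, with $\ell\ge1$, is

$$
\frac{w_{i_0i_1}\cdots w_{i_{\ell-1}i_\ell}}{W_{i_1}\cdots W_{i_{\ell-1}}}.
$$

For $i,j\in X\subseteq S$, let $w^X_{ij}$ be the total weight of the walks from $i$ to $j$ with no interior vertex in $X$. We use the following standard facts about a chain watched on a subset.

- The forward chain from $i$ next visits $X$ at $j$ with probability $w^X_{ij}/W_i$. The backward chain from $j$ next visits $X$ at $i$ with probability $w^X_{ij}/W_j$.
- The $i$th row and column of $w^X$ both sum to $W_i$. Entries do not increase as $X$ grows.
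- Removing $k$ from $X$ adds $w^X_{ik}w^X_{kj}/(W_k-w^X_{kk})$ to the entry $(i,j)$. This follows by splitting walks at their visits to $k$. In particular, $w^k=w^{S_k}$.

Let $v_k(i)$ be the probability that the forward chain started at $i$ first meets $S_k$ at $\star$, counting time zero. Define $u_k(i)$ in the same way for the backward chain. Both are nonincreasing in $k$. They equal $1$ if $k=-1$ or $i=\star$, and they vanish if $0\le i\le k$. Moreover,

$$
u_{k-1}(k)=\beta_k/d_k,\qquad v_{k-1}(k)=\gamma_k/d_k .
$$

**Lemma 3.** *Let $b\notin S_j$, and put $D=\sum_{i\in S_j}w^{S_j\cup\{b\}}_{ib}$. Then*

$$
D\,\big(u_j(b)v_j(b)-u_{j+1}(b)v_{j+1}(b)\big)\le2\alpha_{j+1}.
$$

*Proof.* Write $k=j+1$. If $b=k$, the left side equals $\alpha_k$. Otherwise put $X=S_k\cup\{b\}$ and $E_i=W_i-w^X_{ii}$. Removing $k$, or removing $b$, from $X$ gives

$$
\frac D{E_b}=1-\frac{w^X_{bk}w^X_{kb}}{E_bE_k}=\frac{d_k}{E_k}.
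$$

The backward chain from $b$ first meets $S_k$ at $k$ with probability $w^X_{kb}/E_b$. Hence $u_j(b)-u_k(b)=(w^X_{kb}/E_b)\,\beta_k/d_k$, and

$$
D\,v_j(b)\big(u_j(b)-u_k(b)\big)=\beta_k\frac{w^X_{kb}}{E_k}\,v_j(b)\le\beta_kv_j(k)=\alpha_k .
$$

Reversing all arcs gives $D\,u_j(b)(v_j(b)-v_k(b))\le\alpha_k$. The two left sides sum to at least the quantity in the statement. ∎

### B.2 Forests

We first prove part 2 of Proposition 1. The multipliers $\lambda$ form a unit flow from $\star$ to $N$. In a forest, their net flow is $1$ along the path from $\star$ to $N$, and $0$ on every other edge.

Let $s$ follow $\star$ on that path, so that $w_{\star s}\ge1$. After deleting $\star$, the component of $s$ is a tree. On each of its edges, the direction away from $s$ has at least the weight of the opposite direction. A walk from $s$ within this tree therefore weighs at least as much as its reversal.

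Let $\omega_k$ be the probability that the backward chain from $s$ first meets $S_k$ at $k$. Counting only the walks from $\star$ that begin with $(\star,s)$, and comparing with reversals, gives $\beta_k\ge w_{\star s}\,\omega_k\ge\omega_k$. Therefore

$$
\frac{\beta_k^2}{d_k}\ge\omega_k\frac{\beta_k}{d_k}=u_{k-1}(s)-u_k(s).
$$

Summing over $k$ gives $U\ge1$. ∎

### B.3 Cutting the graph into trees

We turn to part 1. Adding a small positive weight to both directions of every edge preserves the graph and flow conservation. By continuity of $A$ and $U$, we may therefore assume that both directions of every edge have positive weight.

Repeatedly delete leaves other than $\star$, and call the remaining graph the *core*. Let $Y$ consist of $\star$ and the vertices of core degree at least three. In the core, $\sum(\deg-2)\le2\kappa-2$, and all vertices other than $\star$ have degree at least two. Thus $|Y|\le2\kappa$.

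The core splits into paths with endpoints in $Y$ and interiors outside $Y$. At most $\kappa$ of these paths are closed. Add one interior vertex of each closed path to $Y$. Now $|Y|\le3\kappa$, every path has distinct endpoints, and there are at most $|Y|+\kappa-1\le4\kappa$ paths.

Each component $T$ of the whole graph minus $Y$ is a tree. Call its neighbors in $Y$ its *terminals*. There are two possibilities.

- $T$ is attached to one terminal by a single edge.
- $T$ is a *wire*: the interior of one of the core paths, together with the trees hanging from that interior. There are at most $4\kappa$ wires.

Edges outside the core are bridges, so their two directions have equal weight. Along the core path of a wire, the net flow is therefore a constant $J\ge0$. We name its terminals $a$ and $b$ so that this flow runs from $a$ to $b$.

Put $X_k=Y\cup S_k$. For $k\notin Y$ and $y\in Y$, write

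$$
B_y=w^{X_k}_{yk},\qquad C_y=w^{X_k}_{ky},\qquad D_k=W_k-w^{X_k}_{kk}.
$$

The quantities $B_y$ and $C_y$ depend on $k$. They vanish unless $y$ is a terminal of the component $T$ containing $k$. The quantity $B_yC_z/D_k$ is the weight of the walks from $y$ to $z$, with interior in $T$, whose smallest interior label is $k$.

Decomposing the chains at their next visit to $X_k$, or to $X_{k-1}$ for the last identity, gives

$$
\beta_k=\sum_yu_k(y)B_y,\qquad \gamma_k=\sum_yC_yv_k(y),\qquad \frac{\gamma_k}{d_k}=\sum_y\frac{C_y}{D_k}\,v_{k-1}(y). \tag{9}
$$

For $y\in Y$, define

$$
\sigma_y(j)=\sum_{i\in S_j\setminus Y}w^{X_j}_{iy}=W_y-\sum_{z\in Y}w^{X_j}_{zy}.
$$

This is nondecreasing in $j$, and $\sigma_y(-1)=0$. For $k\notin Y$ and every $j$,

$$
\sigma_y(k)-\sigma_y(k-1)=\frac{C_y\sum_zB_z}{D_k},\qquad
\sum_{y\in Y}\sigma_y(j)v_j(y)=\sum_{i\in S_j\setminus Y}w^j_{i\star}\le A. \tag{10}
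$$

### B.4 Estimates on a wire

A walk in a tree crosses each edge equally often in both directions, except on the path joining its endpoints. The ratio of its weight to that of its reversal is therefore the product of the weight ratios along that path. In particular, $B_y=C_y$ in a component with one terminal.

Now fix a wire $T$. For an interior vertex $s$ of its core path, let $r(s)\in(0,1]$ be the product, over the edges between $s$ and $b$, of the weight toward $a$ divided by the weight toward $b$. For $k\in T$, let $\pi(k)$ be the nearest vertex of the core path, and put $r_k=r(\pi(k))$. Reversal gives

$$
B_a\ge C_a,\qquad B_b=r_kC_b. \tag{11}
$$

We need four further quantities.

- $Q_s$ is the weight of the walks from $s$ to $b$ with interior in $T\setminus\{s\}$.
- $P_s=r(s)Q_s$ is the weight of their reversals.
- $\nu_k=B_bC_b/D_k$, for $k\in T$.
- $\xi_j=\sum_{k\in T,\,k\ge j}B_aC_b/D_k$ is the weight of the walks from $a$ to $b$ through $T$ whose interior avoids $S_{j-1}$.

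**Lemma 4.** *On every wire, the following hold.*

1. *If $r(s)\le1/3$, then $Q_s\le3J/2$.*
2. *If $0\le r\le1/3$, then $\sum_{k\in T:\,r_k\le r}\nu_k\le3Jr/2$.*
3. *For $k\in T$, we have $\xi_kC_b\le B_aQ_{\pi(k)}$.*
4. *Walks starting in $T$ contribute at least $J-\xi_{j+1}$ to $\sigma_b(j)$.*

*Proof.* Let $b'$ be the neighbor of $b$ in $T$.

(1) Follow the walks that begin with $(b,b')$ until they reach $s$ or $b$. Their total weight is $w_{bb'}$. Trace back the walks that end with $(b',b)$ in the same way. Their total weight is $w_{b'b}$. The two families contain the same walks from $b$ to $b$. Subtracting gives $Q_s-P_s=J$, so $Q_s=J/(1-r(s))\le3J/2$.

(2) If the sum is nonempty, let $s$ be the vertex closest to $b$ among the $\pi(k)$ that occur. The terms count disjoint sets of walks from $b$ to $b$, all of which visit $s$. Cutting at the first visit to $s$ bounds their total weight by $P_s$. By part 1, $P_s\le3Jr/2$.

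(3) Put $s=\pi(k)$. If $s=k$, then $\xi_k\le B_a$ and $C_b\le Q_s$. If $s<k$, then $C_b=0$.

If $s>k$, cut the walks counted by $B_a$ at their first visit to $s$, and those counted by $C_b$ at their last visit to $s$. This gives $B_a=B'\zeta$ and $C_b=\zeta C'$, where $B'$ counts the pieces from $a$ to $s$, and $C'$ the pieces from $s$ to $b$. The factor $\zeta$ is the same in both, by reversal, because the path from $s$ to $k$ consists of bridges. Every walk counted by $\xi_k$ begins with a piece counted by $B'$, so $\xi_k\le B'$. Also $C'\le Q_s$. The claim follows.

(4) Trace back the walks that end with $(b',b)$ to their previous visit to $X_j$. Their total weight is $w_{b'b}$. Those starting at $a$ weigh $\xi_{j+1}$, and those starting at $b$ weigh at most $w_{bb'}$. All others start in $T\cap S_j$. ∎

### B.5 Summation

Fix $\varepsilon>0$, to be chosen at the end.

**Step 1: a first reduction.** The labels with $\beta_k\ge\varepsilon\gamma_k$ contribute at most $U/\varepsilon$ to $\sum_k\alpha_k$. From now on, consider only labels with $\beta_k<\varepsilon\gamma_k\le\varepsilon A$.

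Put $\delta_k=\sum_{y\in Y}(v_{k-1}(y)-v_k(y))$, so that $\sum_k\delta_k\le|Y|$. If $k\in Y$, then $\alpha_k=\beta_kv_{k-1}(k)\le\varepsilon A\delta_k$. If $k\notin Y$, then (9) and $C_y\le D_k$ give $\gamma_k/d_k\le\gamma_k/D_k+\delta_k$. Hence

$$
\alpha_k\le\varepsilon A\delta_k+\tau_k,\qquad \tau_k\triangleq\beta_k\gamma_k/D_k .
$$

The terms involving $\delta_k$ total at most $\varepsilon A|Y|$. It remains to sum the $\tau_k$.

For each remaining $k\notin Y$, choose a terminal $y$ with $C_yv_k(y)\ge\gamma_k/2>0$. Then

$$
\beta_k\le2\varepsilon C_yv_k(y),\qquad \tau_k\le2\beta_kC_yv_k(y)/D_k. \tag{12}
$$

**Step 2: labels with $C_y\le3\sum_zB_z$.** By (10) and (12),

$$
\tau_k\le12\varepsilon\,v_k(y)^2\big(\sigma_y(k)-\sigma_y(k-1)\big).
$$

Also, (10) gives $v_k(y)\le\min\{1,A/\sigma_y(k)\}$. For each $y$, these terms therefore sum to at most

$$
12\varepsilon\int_0^\infty\min\{1,A/\sigma\}^2\,d\sigma=24\varepsilon A .
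$$

Their total over all terminals is at most $24\varepsilon A|Y|$.

**Step 3: the remaining labels.** Call $k$ *exceptional* if $C_y>3\sum_zB_z$. By (11) and the identity for one terminal, such a label lies in a wire and satisfies

$$
y=b,\qquad r_k<1/3,\qquad B_a<C_b/3 .
$$

In particular, $J>0$.

Consider a wire $T$ that has exceptional labels, and let $k_T$ be the first. Parts 1 and 3 of Lemma 4 give $\xi_{k_T}\le J/2$. By part 4, $T$ contributes at least $J/2$ to $\sigma_b(j)$ for all $j\ge k_T$. Different wires contribute different walks. Writing $J_T$ and $b_T$ for the data of $T$, we obtain from (10) that

$$
\sum_{T:\ k_T\le j}J_T\,v_j(b_T)\le2A\qquad\text{for every }j. \tag{13}
$$

Put $F_j=u_j(b)v_j(b)$. In Lemma 3 we have $D\ge\sigma_b(j)\ge J/2$, so

$$
J\,(F_j-F_{j+1})\le4\alpha_{j+1}\qquad(k_T\le j<N). \tag{14}
$$

This also holds when $b\in S_j$, since the left side is then zero.

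For exceptional $k$, (9) and (12) give

$$
\tau_k\le2u_k(a)\frac{B_aC_b}{D_k}+2\nu_kF_k. \tag{15}
$$

Since $u_k(a)$ is nonincreasing, the first terms of (15) sum over $T$ to at most $2u_{k_T}(a)\xi_{k_T}$. At $k=k_T$, Lemma 4, (9), (12) and (13) give

$$
2u_k(a)\xi_k\le3J\,\frac{u_k(a)B_a}{C_b}\le6\varepsilon Jv_k(b)\le12\varepsilon A .
$$

**Step 4: the second terms of (15).** By (9), (11) and (12), every exceptional label satisfies

$$
u_k(b)\,r_k\le2\varepsilon v_k(b). \tag{16}
$$

If $b=\star$, then $F_k=1$ and $r_k\le2\varepsilon$. Also $J\le2A$, by (13). Part 2 of Lemma 4 gives $\sum2\nu_kF_k\le6\varepsilon J\le12\varepsilon A$.

Now suppose $b\ne\star$, and put $\eta=1/192$. We split the exceptional labels of $T$ into two groups.

*Labels with $r_k>\eta Jv_k(b)/A$.* By (16), $F_k\le u_k(b)\le2\varepsilon A/(\eta J)$. Part 2 of Lemma 4 gives $\sum\nu_k\le J/2$. This group therefore contributes at most $2\varepsilon A/\eta=384\,\varepsilon A$.

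*Labels with $r_k\le\eta Jv_k(b)/A$.* We have $v_k(b)>0=v_N(b)$. Let $k'$ be the first index after $k$ with $v_{k'}(b)<v_k(b)/2$. Then $F_{k'}\le F_k/2$, so

$$
F_k\le2\sum_{k\le j<k'}(F_j-F_{j+1}).
$$

Every $j$ in this sum satisfies $j\ge k_T$ and $r_k\le2\eta Jv_j(b)/A$. Exchange the order of summation, and apply part 2 of Lemma 4 with $r=\min\{1/3,\,2\eta Jv_j(b)/A\}$. Using (14), the contribution of this group is at most

$$
4\sum_{j=k_T}^{N-1}(F_j-F_{j+1})\,\frac{3\eta J^2v_j(b)}A
\le48\eta\sum_{j=k_T}^{N-1}\alpha_{j+1}\frac{Jv_j(b)}A .
$$

By (13), these bounds sum over all wires to at most $96\eta\sum_j\alpha_{j+1}\le A/2$.

**Step 5: the total.** Apart from this last term $A/2$, each wire contributes at most $(12+384)\,\varepsilon A$ in Steps 3 and 4. There are at most $4\kappa$ wires, and $|Y|\le3\kappa$. Hence

$$
A\le\frac U\varepsilon+\frac A2+(25\cdot3+396\cdot4)\,\kappa\varepsilon A=\frac U\varepsilon+\frac A2+1659\,\kappa\varepsilon A .
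$$

Take $\varepsilon=1/(6800\kappa)$. The last term is then at most $A/4$, so $A\le27200\,\kappa\,U$. ∎
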